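# On the Limits of Robust Bandit Multiple Testing under a Pooled Corruption Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit multiple testing stays efficient when an independent coin of bias $\varepsilon$ decides which rewards are corrupted: for sufficiently large effects, Zhou and Liu (2026) use $O(K\log K)$ pulls on $K$ arms. We show that this guarantee cannot be extended to an adversary who sees each pull and may corrupt at most $\varepsilon t$ of the first $t$ rewards, for every $t$.

We consider Gaussian, sub-Gaussian or heavy-tailed rewards with a known scale and a known minimum effect size. Let $\theta$ be the least total variation distance between a null law and a law with at least that effect. Fix $0<\varepsilon<\theta/2$ and $0<\delta<1/2$, require false discovery rate at most $\delta$ and true positive rate at least $1-\delta$, and let $K\to\infty$. With $1\le m=o(K)$ positive arms, the minimax sample complexity is

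$$\Big(\frac{\theta}{\theta-\varepsilon}\Big)^{\left(\frac{1-2\delta}{1-\delta}+o(1)\right)K}.$$

With a constant fraction of positive arms, we find the exact power that $O(K)$ pulls can approach and that subexponentially many pulls cannot asymptotically exceed. If half the arms are positive and $\delta<1/3$, the sample complexity jumps from $O(K)$ to $e^{\Theta(K)}$ as $\varepsilon$ crosses $\delta\theta$. Finally, a fixed number $M$ of agents with separate budgets divides the sparse exponent by exactly $M$.

## 1 Introduction

A laboratory screens $K$ compounds, choosing each measurement in the light of the earlier ones. It wants to report nearly all active compounds while keeping the false discovery rate (FDR) small at all times. This is the bandit multiple testing problem (Jamieson and Jain 2018; Xu, Wang, and Ramdas 2021).

Zhou and Liu (2026) study this problem when an $\varepsilon$ fraction of the measurements is unreliable. They follow Huber (1964) and let an independent coin select the corrupted rounds. For $\sigma$-sub-Gaussian rewards, $\varepsilon\le1/7$ and effects larger than $14\sigma\sqrt\varepsilon$, their Theorem 8 gives a sample complexity of $O(K\varepsilon^{-1}\log(K/\delta))$.

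Errors need not be spread evenly, since a faulty reagent or a dishonest supplier affects particular compounds. For estimating a single mean, letting the adversary choose the corrupted $\varepsilon$ fraction costs little (Lugosi and Mendelson 2021). We ask whether bandit multiple testing can be strengthened in the same way. It cannot. Under the same conditions on the rewards, with the same corruption rate and few positive arms, every algorithm needs exponentially many pulls. We determine the exponent exactly.

### 1.1 Problem Statement

Arm $i\in[K]$ has a reward law $\mathbb P_i$ with mean $\mu_i$, taken from a known class $\mathcal P$. Given a threshold $\mu_0$, put $\mathcal H_0=\{i:\mu_i\le\mu_0\}$ and $\mathcal H_1=[K]\setminus\mathcal H_0$. Fix a known $\Delta>0$. An instance is *separated* if $\mu_i\ge\mu_0+\Delta$ for all $i\in\mathcal H_1$.

In round $t$, a possibly randomized player selects $A_t$, and a fresh reward $X_t\sim\mathbb P_{A_t}$ is drawn. The adversary knows the instance, the algorithm, the past and $(A_t,X_t)$, but no future randomness. It shows the player a value $R_t$, subject to the *pooled budget*

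$$\sum_{s=1}^t\mathbb I\{R_s\ne X_s\}\le\varepsilon t\qquad\text{for all }t.\tag{1}$$

The player then reports a set $\mathcal S_t\subseteq[K]$. Write

$$\mathrm{FDP}(\mathcal S)=\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{TPP}(\mathcal S)=\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.$$

Their expectations are the FDR and the true positive rate (TPR).

**Definition 1** (FDR-$\delta$). An algorithm is FDR-$\delta$ if $\mathrm{FDR}(\mathcal S_t)\le\delta$ for all $t$, all instances in $\mathcal P^K$ (separated or not), and all adversaries obeying (1).

**Definition 2** (Minimax Power). For a family $\mathcal I$ of instances, $\mathrm{Pow}(\mathcal I,T)=\sup\inf\mathrm{TPR}(\mathcal S_t)$. The supremum is over FDR-$\delta$ algorithms. The infimum is over instances in $\mathcal I$, adversaries obeying (1), and times $t\ge T$.

**Definition 3** (Sample Complexity). $\tau(\mathcal I)$ is the least integer $T$ for which some FDR-$\delta$ algorithm makes this infimum at least $1-\delta$.

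**Definition 4** (Separation). The class $\mathcal P$ has separation $\theta$ if both of the following hold.

- Some $\psi:\mathbb R\to[0,1]$ has expectation at most $(1-\theta)/2$ under every law in $\mathcal P$ with mean at most $\mu_0$, and at least $(1+\theta)/2$ under every law in $\mathcal P$ with mean at least $\mu_0+\Delta$.
- Some law $F_0$ of the first kind and some law $F_1$ of the second kind are at total variation distance $\theta$.

In that case $\theta$ is the least distance between laws of the two kinds. Throughout,

$$\rho=\varepsilon/\theta,\qquad \Gamma=\log\frac1{1-\rho}.$$

Our contributions, for fixed $0<\rho<1/2$ and $0<\delta<1/2$ as $K\to\infty$, are as follows.

- For separated instances with $1\le m=o(K)$ positive arms, we prove $\log\tau\sim\frac{1-2\delta}{1-\delta}\Gamma K$ and find the limiting power at every exponential horizon (Theorem 5).
- For separated instances with a constant fraction of positive arms, we find the limit of the power attainable in subexponential time. This locates a transition from linear to exponential sample complexity (Theorem 7 and Corollary 8).
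- We carry these results to rewards with infinite variance, and the sparse result to a fixed number of collaborating agents (Section 5).

### 1.2 Related Work

**Bandit Multiple Testing.** The FDR and TPR criteria are those of Jamieson and Jain (2018). Xu, Wang, and Ramdas (2021) treat the problem with e-processes, and Lin et al. (2026) give sample complexity bounds for a posterior sampling rule built on e-values. These works and Zhou and Liu (2026) rely on evidence that is valid arm by arm. Under (1), all observations of a rarely pulled arm may be false.

**Corrupted Bandits and Tests.** Altschuler, Brunel, and Malek (2019) identify the best arm when each pull is contaminated with probability $\varepsilon$. Niss and Tewari (2020) impose (1) on each arm separately. Lykouris, Mirrokni, and Paes Leme (2018) and Zhong, Cheung, and Tan (2021) allow a total budget, but their adversary acts before seeing the selected arm. Chen, Szechtman, and Seri (2024) attack the Benjamini–Hochberg procedure by perturbing a fixed collection of p-values.

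**Searching with Lies.** Constraint (1) is the linearly bounded error model of Aslam and Dhagat (1991); see the survey of Pelc (2002). The closest precedent is Borgstrom and Kosaraju (1993), who obtain exponential bounds in that model for exact comparison problems such as finding a maximum. The geometric cost of verifying items one at a time, and the idea of tracking the liar's unused budget, come from this literature.

Lower bounds for exact answers do not settle our problem. A multiple testing algorithm may randomize, miss a constant fraction of the positives, and estimate its own error rate by spot checks. Theorem 7 shows that these freedoms sometimes remove the exponential cost entirely. To our knowledge, the exponent of Theorem 5, the power curve of Theorem 7 and the adversary behind both are new.

## 2 Algorithm

### 2.1 False Discovery Rate Control

We first compute the separation for two standard classes. Proofs for this section are in Appendix A.

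**Proposition 1.** *The class $\{\mathcal N(\mu,\sigma^2):\mu\in\mathbb R\}$ has separation $\theta=2\Phi(\Delta/2\sigma)-1$, where $\Phi$ is the standard normal distribution function. The class of all $\sigma$-sub-Gaussian laws has the separation $\theta\in(0,1)$ given by*

$$\frac{\Delta^2}{\sigma^2}=\frac{8\theta^2}{1-2\theta}\log\frac{1-\theta}{\theta},\tag{2}$$

*where the right side is $4$ at $\theta=1/2$. For the latter class, $\varepsilon\le1/4$ and $\Delta>4\sigma\sqrt\varepsilon$ imply $\rho<1/2$.*

**Queries.** Both algorithms take an accuracy $\eta=1/J$, with $J$ an integer, and set $r=\rho+\eta$. We require $2r+\eta<1$ and $3\eta<\delta$. A *query* consists of

$$B=\Big\lceil\frac{\log(4/\eta)}{2\theta^2\eta^2}\Big\rceil$$

consecutive pulls of one arm. Let $\mathrm{cl}(u)$ be the point of $[0,1]$ nearest to $(u-(1-\theta)/2)/\theta$. The *answer* $y$ to a query is $\mathrm{cl}$ of the average of $\psi(R_t)$ over its pulls.

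The *value* of arm $i$ is $x_i=\mathrm{cl}(\mathbb E_{\mathbb P_i}\psi)$. Null arms have value $0$, and positive arms of a separated instance have value $1$. The *error* of a query to arm $i$ is $|y-x_i|$.

**Lemma 2.** *For any instance, adversary and adaptive sequence of queries, the following event $\mathcal G$ has probability at least $1-\eta$: for every $n$, the first $n$ queries have total error at most $rn$.*

This yields a certificate against a null hypothesis. Suppose that after $n$ queries, one arm receives $k$ more, with answers summing to $\Sigma$. On $\mathcal G$, the arm cannot be null if

$$\Sigma>r(n+k).\tag{3}$$

### 2.2 Sampling Strategies

**Scanning.** The first strategy settles the arms one at a time. The variable $W$ records the unused error budget, so an adversary that delays one verdict has less to spend on the next.

> **Algorithm 1: Scan.**
>
> **Initialize:** With probability $\delta-\eta$, report $[K]$ forever. Otherwise set $\mathcal S=\emptyset$ and $W=0$, and report the current $\mathcal S$ in every round.
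>
> **For** each arm $i$, in uniformly random order:
>
> 1. Let $n$ be the number of queries so far. Query $i$ repeatedly. Write $k$ for the number of these queries and $\Sigma$ for the sum of their answers.
> 2. If (3) holds, add $i$ to $\mathcal S$, set $W\leftarrow W+rk-(k-\Sigma)$, and go to the next arm.
> 3. Otherwise, if $k-\Sigma>W+rk$, set $W\leftarrow W+rk-\Sigma$ and go to the next arm.

The initial lottery spends the FDR allowance, and it affects only the constant in the exponent.

**Sieving and Auditing.** The second strategy builds candidate sets from two-barrier random walks, as in Wald's (1945) sequential test. It then certifies a bounded number of randomly chosen arms. To *audit* an arm after $n$ queries, query it $k=\lfloor 2rn/(1-2r)\rfloor+1$ times. The arm *passes* if (3) holds. On $\mathcal G$, arms of value $0$ fail and arms of value $1$ pass.

> **Algorithm 2: Sieve and audit.**
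>
> **Initialize:** $V_0=[K]$ and $V_J=\emptyset$. Report $\emptyset$ until Step 4.
>
> 1. **For** $j=1,\dots,J-1$: let $N$ be the number of queries so far, and put $\Lambda=J(N/K+1)$. Query each arm in turn until the sum of $2y-1$ over its new answers is at least $j\eta\Lambda$ or at most $-(1-j\eta)\Lambda$. Let $V_j$ be the set of arms that exit at the top.
> 2. For $0\le j<J$ and $0\le k\le J$, form a candidate set. Each arm independently copies its membership from $V_j$ with probability $k\eta$, and from $V_{j+1}$ otherwise.
> 3. From each nonempty candidate $\mathcal C$, draw $J^3$ arms uniformly with replacement and audit them. Let $\hat f(\mathcal C)$ be the fraction that fail, with $\hat f(\emptyset)=0$.
> 4. Choose a distribution on candidates that maximizes the mean of $|\mathcal C|(1-\hat f(\mathcal C))$ while keeping the mean of $\hat f(\mathcal C)$ at most $\delta-3\eta$. Draw one candidate from it and report that set forever.

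**Proposition 3.** *Both algorithms satisfy $\mathbb E[\sup_t\mathrm{FDP}(\mathcal S_t)]\le\delta$ on every instance in $\mathcal P^K$ and against every adversary obeying (1).*

## 3 Theoretical Guarantees

**Assumption 4.** The class $\mathcal P$ has separation $\theta$, with $0<\varepsilon<\theta/2$ and $0<\delta<1/2$. These quantities stay fixed as $K\to\infty$.

By Proposition 1, the conditions $0<\varepsilon\le1/7$ and $\Delta>14\sigma\sqrt\varepsilon$ of Zhou and Liu (2026) imply $\varepsilon<\theta/2$. The upper bounds on sample size below are proved in Appendix B, and the lower bounds in Appendix C.

Let $\mathcal I(K,m)$ be the family of separated instances with exactly $m$ positive arms.

**Theorem 5** (Sparse Positives). *Under Assumption 4, let $1\le m=o(K)$. For every fixed $\beta>0$,*

$$\lim_{K\to\infty}\mathrm{Pow}\big(\mathcal I(K,m),e^{\beta K}\big)=\delta+(1-\delta)\min\{1,\beta/\Gamma\}.$$

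*Consequently,*

$$\lim_{K\to\infty}\frac1K\log\tau\big(\mathcal I(K,m)\big)=\frac{1-2\delta}{1-\delta}\,\log\frac{\theta}{\theta-\varepsilon}.$$

**Remark 6.** With subexponentially many pulls, the limiting worst-case power is $\delta$, which an algorithm can attain without any data. The cause is the pooling of the budget. With independent coins, or with (1) imposed on each arm, corruption biases an arm's average of $\psi$ by at most $\varepsilon<\theta/2$. Uniform sampling and Hoeffding's inequality then identify $\mathcal H_1$ in $O(K\log K)$ pulls.

For $\pi\in(0,1)$, let $\mathcal J(K,\pi)$ be the family of separated instances with $\big||\mathcal H_1|-\pi K\big|\le K^{2/3}$. Put $\bar\rho=\min\{\rho,\pi,1-\pi\}$. For $0<q\le\bar\rho$, define

$$G(q)=\frac{(1-q)(\pi-q)}{(1-2q)\pi},$$

$$\Psi_q(\delta)=\max\big\{u_1G(q)+u_2:\ u_1,u_2\ge0,\ u_1+u_2\le1,\ u_1q+u_2(1-\pi)\le\delta\big\}.\tag{4}$$

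Here $G(q)$ is the TPP of a set in which a fraction $q$ of the arms is null, and outside which a fraction $q$ is positive. Formula (4) is the best power obtainable by randomizing among such a set, $[K]$ and $\emptyset$. Write $\Psi=\Psi_{\bar\rho}(\delta)$.

**Theorem 7** (Dense Positives). *Under Assumption 4, fix $\pi\in(0,1)$ and $\zeta>0$. There are constants $C,c>0$ such that, for all large $K$,*

$$\Psi-\zeta\ \le\ \mathrm{Pow}\big(\mathcal J(K,\pi),CK\big)\ \le\ \mathrm{Pow}\big(\mathcal J(K,\pi),e^{cK}\big)\ \le\ \Psi+\zeta.$$

**Corollary 8** (Phase Transition). *Under Assumption 4, $\tau(\mathcal J(K,\pi))$ is $O(K)$ if $\Psi>1-\delta$, and $e^{\Theta(K)}$ if $\Psi<1-\delta$. For $\pi=1/2$ and $\delta<1/3$, the first case holds when $\varepsilon<\delta\theta$ and the second when $\varepsilon>\delta\theta$.*

**Remark 9.** The lower bounds hold even when every arm has law $F_0$ or $F_1$ and the player knows both laws. The adversary disguises a random set of arms. It must sometimes abandon a disguise to respect (1), and doing so leaks information. We sort pulls into geometric levels and give each level its own account. Each level then exposes $O(1)$ arms in expectation, and $T$ rounds reach only $O(\log T)$ levels.

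## 4 Numerical Illustration

We evaluate the formulas at the Gaussian parameters used in the simulations of Zhou and Liu (2026): $\sigma=\Delta=1$ and $\delta=0.05$, so that $\theta\approx0.383$. The entries are limits given by the theorems, and no simulation is involved.

| $\varepsilon$ | 0.01 | 0.02 | 0.05 | 0.10 |
|---|---|---|---|---|
| $\lim\tau^{1/K}$ for $1\le m=o(K)$ | 1.025 | 1.052 | 1.142 | 1.332 |
| $\Psi$ for $\pi=1/2$ | 0.975 | 0.907 | 0.333 | 0.141 |

Their experiments take $\varepsilon=0.1$ and $m\in\{2,\lfloor\log K\rfloor,\lfloor\sqrt K\rfloor\}$. Under a pooled budget, all three choices have a sample complexity that grows like $1.33^K$. When half the arms are positive, the transition occurs at $\varepsilon\approx0.019$.

## 5 Extensions

### 5.1 Infinite Variance

For $p>1$, let $\mathcal M^p_\kappa$ be the class of laws whose $p$-th absolute central moment is at most $\kappa$.

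**Proposition 10.** *The class $\mathcal M_\kappa^p$ has the separation $\theta\in(0,1)$ given by*

$$(\Delta/2)^p\big[(1-\theta)+(1-\theta)^p\theta^{1-p}\big]=\kappa.\tag{5}$$

The proof is in Appendix A. Theorems 5 and 7 therefore apply to this class whenever $0<\varepsilon<\theta/2$ and $0<\delta<1/2$.

### 5.2 Multiple Agents

Suppose that $M$ agents work on the same bandit. In each round the team chooses an agent and an arm, and time counts the pulls of all agents. Each agent has its own budget: at most $\varepsilon n$ of its first $n$ rewards are corrupted, for every $n$.

**Theorem 11.** *Under Assumption 4, fix $M$ and $\beta>0$, and let $1\le m=o(K)$. The minimax power on $\mathcal I(K,m)$ at time $e^{\beta K}$ tends to $\delta+(1-\delta)\min\{1,M\beta/\Gamma\}$. Hence*

$$\log\tau\sim\frac{1-2\delta}{1-\delta}\cdot\frac{\Gamma K}{M}.$$

To first order in the exponent, two agents need only the square root of the total number of pulls that one agent needs. The lower bound allows the agents to share all data. The upper bound needs only a common random seed and the union of their discoveries. The proof is in Appendix D.

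## 6 Conclusion

Efficient robust bandit multiple testing depends on corruption being spread across the arms. Under a pooled budget and Assumption 4, finding sparse positives takes exponential time, with the exponent of Theorem 5. For dense positives, power levels off at $\Psi$ between linear and exponential time.

Several questions remain open. We have not determined the exponent in the hard dense phase, or the behavior when $\Psi=1-\delta$. Both algorithms use $\Delta$ and $\varepsilon$. The constant $C$ obtained for Algorithm 2 is very large, so that algorithm establishes the threshold without being practical.

## Appendix A: Separation and FDR Control

**Proof of Propositions 1 and 10.** Take $\mu_0=0$. For Gaussian rewards, use $\psi(x)=\mathbb I\{x>\Delta/2\}$, $F_0=\mathcal N(0,\sigma^2)$ and $F_1=\mathcal N(\Delta,\sigma^2)$.

For the other two classes, the functions of $\theta$ in (2) and (5) are continuous and take every positive value, so a solution exists. Put $z=\Delta(1-\theta)/(2\theta)$. Let $F_0$ have mass $1-\theta$ at $\Delta/2$ and mass $\theta$ at $-z$, and let $F_1$ be its image under $x\mapsto\Delta-x$. Their means are $0$ and $\Delta$, and their distance is $\theta$.

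We claim that $F_0\in\mathcal P$, and that some differentiable, strictly convex $\varphi$ satisfies

$$\mathbb E_P\,\varphi(X-\mathbb E_PX)\le\mathbb E_{F_0}\varphi(X)\qquad\text{for all }P\in\mathcal P.\tag{6}$$

For $\mathcal M_\kappa^p$, take $\varphi(x)=|x|^p$. Equation (5) says that $\mathbb E_{F_0}\varphi=\kappa$.

For the sub-Gaussian class, we use the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. For $\xi\sim\mathrm{Bern}(\theta)$ with $\theta\neq1/2$, it states that

$$\mathbb Ee^{\lambda(\xi-\theta)}\le\exp\Big(\frac{(1-2\theta)\lambda^2}{4\log((1-\theta)/\theta)}\Big)\qquad\text{for all }\lambda\in\mathbb R.$$

Substitution shows equality at $\lambda=2\log((1-\theta)/\theta)$. The law $F_0$ is that of $-\Delta(\xi-\theta)/(2\theta)$. By (2), it is $\sigma$-sub-Gaussian, with equality in the defining bound at some $\lambda^*\ne0$. Take $\varphi(x)=e^{\lambda^*x}$. If $\theta=1/2$, then $F_0$ is uniform on $\{-\sigma,\sigma\}$, and we take $\varphi(x)=x^2$. This proves the claim. Both classes are closed under $x\mapsto\Delta-x$, so $F_1\in\mathcal P$ too.

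Let $g$ be the positive multiple of $\varphi(x)-\varphi(-z)-\varphi'(-z)(x+z)$ with $g(\Delta/2)=1/2$. The function $\tilde g=g\,\mathbb I\{x\ge-z\}$ is convex and nondecreasing. Define

$$\psi(x)=\tilde g(x)\ \text{ for }x\le\Delta/2,\qquad\psi(x)=1-\tilde g(\Delta-x)\ \text{ for }x>\Delta/2.$$

Then $\psi$ is nondecreasing with values in $[0,1]$. Convexity gives $\tilde g(x)+\tilde g(\Delta-x)\ge1$, so $\psi\le\tilde g\le g$. If $P\in\mathcal P$ has mean $\mu\le0$, then (6) yields

$$\mathbb E_P\psi(X)\le\mathbb E_P\psi(X-\mu)\le\mathbb E_Pg(X-\mu)\le\mathbb E_{F_0}g=(1-\theta)/2.$$

Reflection gives the bound for means at least $\Delta$.

Finally, if $\theta\le2\varepsilon\le1/2$, then (2) and $\log u\le u-1$ give $\Delta^2/\sigma^2\le8\theta\le16\varepsilon$. This proves the last assertion of Proposition 1. ∎

**Proof of Lemma 2.** Let $N_s$ be $1/\theta$ times the absolute deviation of the clean average of $\psi$ in query $s$ from its expectation. The error of the query is at most $N_s$, plus $1/(B\theta)$ for each corrupted pull. By (1), corruptions contribute at most $\rho n$ to the first $n$ queries.

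Given the past, Hoeffding's lemma gives $\mathbb Ee^{\lambda N_s}\le2e^{\lambda^2/(8B\theta^2)}$. With $\lambda=4B\theta^2\eta$,

$$\mathbb P\Big(\sum_{s\le n}N_s>\eta n\Big)\le\big(2e^{-2B\theta^2\eta^2}\big)^n\le(\eta/2)^n.$$

The sum over $n\ge1$ is at most $\eta$. ∎

**Proof of Proposition 3.** Algorithm 1 reports a null arm only if the lottery fires or $\mathcal G$ fails. This has probability at most $\delta$.

Algorithm 2 reports $\emptyset$ forever if Step 1 does not end. Otherwise it forms at most $2J^2$ candidates, including $\emptyset$ and $[K]$, so Step 4 is feasible. Call the audit samples *accurate* if the null fraction in each is within $\eta$ of the FDP of its candidate. By Hoeffding's inequality, accuracy fails with probability at most $4J^2e^{-2J}\le\eta$.

If the samples are accurate and $\mathcal G$ holds, then $\mathrm{FDP}(\mathcal C)\le\hat f(\mathcal C)+\eta$ for every candidate. Both events are determined before the final draw. The expected FDP of the reported set is therefore at most $2\eta+(\delta-3\eta)+\eta=\delta$. ∎

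## Appendix B: Analysis of the Algorithms

### B.1 Achievability in Theorem 5

Fix a separated instance. Suppose that the lottery does not fire and that $\mathcal G$ holds.

We show by induction that all verdicts are correct and that, between arms, $W$ equals $rn$ minus the total error so far. Given this, $W\ge0$, and the error on the current arm is at most $W+rk$. That error is $\Sigma$ for a null arm and $k-\Sigma$ for a positive arm. So neither stopping rule can give a wrong verdict, and the update of $W$ is correct. Since $r<1/2$, the correct rule eventually fires.

Consider the potential $\Xi=W+\eta n+1$, evaluated between arms.

*Null arm.* The algorithm had not stopped after $k-1$ queries, so $(1-r)(k-1)\le W+\Sigma$. Since $r+\eta\le1-r$, the potential increases by

$$(r+\eta)k-\Sigma\le(r+\eta)\Big(\frac W{1-r}+1\Big)\le\frac{r+\eta}{1-r}\,\Xi.$$

Thus $\Xi$ is multiplied by at most $(1+\eta)/(1-r)$.

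*Positive arm.* After $k-1$ queries, the sum of the answers was at most $r(n+k-1)$ and at least $k-1-r(n+k-1)$. Hence $k\le1+2rn/(1-2r)$. The potential increases by at most $k$, so it is multiplied by at most $C_0=1+1/(\eta(1-2r))$.

Since $n\le\Xi/\eta$, the first $j$ arms are settled within

$$\frac B\eta\,C_0^{\,m}\Big(\frac{1+\eta}{1-r}\Big)^{j}\tag{7}$$

pulls. In expectation these arms contain a fraction $j/K$ of $\mathcal H_1$. From time (7) onward,

$$\mathrm{TPR}\ge(\delta-\eta)+(1-\delta+\eta)(j/K-\eta).$$

For $m=o(K)$, the quantity (7) is at most $e^{\beta K}$ for some $j$ with

$$\frac jK\to\min\Big\{1,\ \beta\Big/\log\frac{1+\eta}{1-r}\Big\}.$$

Letting $\eta\to0$ gives the required lower bound on the power. ∎

### B.2 Achievability in Theorem 7

If $\rho\ge\min\{\pi,1-\pi\}$, then $\Psi=\min\{1,\delta/(1-\pi)\}$. Reporting $[K]$ with probability $\min\{1,\delta/(1-\pi)\}$ would attain this power, but need not be FDR-$\delta$ on other instances. We therefore use Algorithm 2 in all cases.

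Fix an instance in $\mathcal J(K,\pi)$ and work on $\mathcal G$. Below, $\eta$ is small, $K$ is large given $\eta$, and the constants in $O(\eta)$ depend only on $\pi,\rho,\delta$.

*Running time.* Consider a sieve that starts after $N$ queries. Suppose that arm $i$ has received $k_i$ queries in this sieve and that its walk is at $z_i$. Its error in this sieve is exactly

$$e_i=\tfrac12\big(k_i+(1-2x_i)z_i\big).$$

Put $N'=\sum_ik_i$. Since $|z_i|\le\Lambda+1$, at every moment

$$\tfrac12\big(N'-K(\Lambda+1)\big)\le\sum_ie_i\le r(N+N').\tag{8}$$

Therefore $N'\le(J+1)(N+K)/(1-2r)$. Each sieve multiplies $N+K$ by a bounded factor, and so does each audit. There are fewer than $J$ sieves and at most $2J^5$ audits. The algorithm thus finishes within $CK$ pulls, with $C$ independent of $K$.

*A good candidate.* Assume for this step that $\rho<\min\{\pi,1-\pi\}$. Since $k_i\ge|z_i|$,

$$e_i-rk_i\ge\begin{cases}z_i(1-x_i-r),&z_i\ge0,\\ |z_i|(x_i-r),&z_i<0.\end{cases}$$

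Each walk overshoots its barrier by at most $1$, and $\sum_i(e_i-rk_i)\le rN$ by (8). At the end of sieve $j$, we obtain

$$j\eta\sum_{i\in V_j}(1-x_i-r)+(1-j\eta)\sum_{i\notin V_j}(x_i-r)\le\frac{N+K}\Lambda=\eta K.$$

Set $s_j=|V_j|/K$, $v_j=|V_j\cap\mathcal H_0|/K$ and $a=(|\mathcal H_1|/K-r)/(1-2r)$. The number $a$ is bounded away from $0$ and $1$. The last inequality rearranges to

$$v_j\le rs_j+(1-j\eta)(1-2r)(s_j-a)+\eta.\tag{9}$$

Direct substitution shows that (9) also holds for $j=0$ and $j=J$.

Since $s_0=1$ and $s_J=0$, some $j$ has $s_j\ge a>s_{j+1}$. Choose $k$ so that $\bar s=k\eta s_j+(1-k\eta)s_{j+1}$ is within $\eta$ of $a$. The coefficients of $s_j-a$ and $s_{j+1}-a$ in (9) differ by at most $\eta$. The corresponding average of $v_j$ and $v_{j+1}$ is therefore at most $r\bar s+3\eta$.

By Chebyshev's inequality, with probability $1-o(1)$ the resulting candidate $\mathcal C^*$ has

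$$\mathrm{FDP}(\mathcal C^*)\le\bar\rho+O(\eta),\qquad\mathrm{TPP}(\mathcal C^*)\ge G(\bar\rho)-O(\eta).\tag{10}$$

In the remaining cases, (10) holds with $\mathcal C^*=\emptyset$ if $\bar\rho=\pi$, and with $\mathcal C^*=[K]$ if $\bar\rho=1-\pi$.

*The final choice.* On a separated instance, $\mathcal G$ and accurate samples give $|\hat f(\mathcal C)-\mathrm{FDP}(\mathcal C)|\le\eta$ for every candidate. Let $(u_1,u_2)$ attain (4) at $q=\bar\rho$. Give weight $(1-c_1\eta)u_1$ to $\mathcal C^*$, weight $(1-c_1\eta)u_2$ to $[K]$, and the rest to $\emptyset$. For a sufficiently large constant $c_1$, this distribution is feasible in Step 4.

For any distribution, the objective in Step 4 is within $\eta K$ of the expected number of true discoveries. The events used above fail with probability at most $2\eta+o(1)$. Hence $\mathrm{TPR}\ge\Psi-O(\eta)$ from time $CK$ onward. ∎

## Appendix C: Lower Bounds

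### C.1 The Adversary

Fix an FDR-$\delta$ algorithm and two sets $Y,Z\subseteq[K]$. Give law $F_1$ to the arms of $\mathcal H_1=Y\triangle Z$ and law $F_0$ to the others. The adversary tries to make $Y$ look like the positive set. To do so it must disguise the arms of $Z$, which we call *marked*.

Choose $\gamma,\alpha>0$, $\chi\in\{0,1\}$ and $h\in(0,1]$ with

$$(1+\gamma)(\alpha+\chi h)<\rho.\tag{11}$$

The $k$-th pull of an arm has *level* $\lfloor\log_{1+\gamma}k\rfloor$. Let $w_\ell$ be the number of positive integers of level $\ell$. If $k$ has level $\ell$, then

$$w_0+\dots+w_\ell\le(1+\gamma)k.\tag{12}$$

Let $T_i(t)$ count the pulls of arm $i$ up to and including round $t$.

Every arm starts *covered* and may become permanently *exposed*. Each level $\ell$ has a list $\mathcal L_\ell$, initially empty. When a covered arm $i$ is selected in round $t$, the adversary applies the following rules before producing a reward.

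- **(E1)** If $t\le\sqrt K$ or $T_i(t)>ht$, expose $i$.
- **(E2)** Otherwise, if this is the first pull of $i$ at its current level $\ell$, append $i$ to $\mathcal L_\ell$. If now $|\mathcal L_\ell\cap Z|>\alpha|\mathcal L_\ell|+\chi$, declare an *overflow* and expose every arm in $\mathcal L_\ell$.

Arms are never removed from lists.

Let $(U_t^0,U_t^1)$ be independent maximal couplings of $F_0$ and $F_1$, so that $\mathbb P(U_t^0\ne U_t^1)=\theta$. The clean reward is $U_t^{\mathbb I\{A_t\in\mathcal H_1\}}$. If $A_t$ is still covered, the player sees $U_t^{\mathbb I\{A_t\in Y\}}$. Otherwise it sees the clean reward. Call this process the *ideal run*.

**Lemma 12.** *The ideal run satisfies (1) with probability $1-o(1)$, uniformly over $Y$, $Z$ and the algorithm.*

*Proof.* Call a pull *masked* if its arm is marked and remains covered after the rules are applied. Only masked pulls can be corrupted.

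A masked pull at level $\ell$ belongs to a marked arm that joined $\mathcal L_\ell$ without an overflow. Looking at the last such arrival shows that there are at most $\alpha|\mathcal L_\ell|+\chi\,\mathbb I\{\mathcal L_\ell\ne\emptyset\}$ of these arms. Each has at most $w_\ell$ pulls at that level.

At time $t$, summing (12) over the arms gives $\sum_\ell w_\ell|\mathcal L_\ell|\le(1+\gamma)t$. The highest nonempty list was joined by an arm with at most $ht$ pulls. So (12) also gives $\sum_\ell w_\ell\,\mathbb I\{\mathcal L_\ell\ne\emptyset\}\le(1+\gamma)ht$. Thus at most $(1+\gamma)(\alpha+\chi h)t$ of the first $t$ pulls are masked.

Whether a pull is masked is decided before its coupling is drawn. A masked pull is then corrupted with conditional probability $\theta$. Put $\nu=\varepsilon-\theta(1+\gamma)(\alpha+\chi h)$, which is positive by (11). By the Azuma–Hoeffding inequality, (1) fails at time $t$ with probability at most $e^{-2\nu^2t}$. No corruption occurs for $t\le\sqrt K$, and the sum over $t>\sqrt K$ is $o(1)$. ∎

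The actual adversary follows the ideal run until it would violate (1), and stops corrupting from then on. It obeys (1), and its FDR and TPR differ from those of the ideal run by $o(1)$. We therefore analyze ideal runs, in which $\mathrm{FDR}\le\delta+o(1)$.

Let $\omega$ consist of the player's random seed and all the couplings. Given $(Y,\omega)$, the ideal run is a deterministic function of $Z$.

**Lemma 13.** *Fix $(Y,\omega)$ and $j\in Z$. The runs for $Z$ and $Z\setminus\{j\}$ have the same selections, observed rewards, lists, exposures and outputs until the step at which the run for $Z$ exposes $j$.*

*Proof.* We use induction over the steps. While $j$ is covered, its observed rewards do not depend on whether it is marked. Rule (E1) does not refer to $Z$. An overflow test on a list without $j$ has the same outcome in both runs. On a list containing $j$, an overflow in the run for $Z$ exposes $j$. If that run has no overflow, neither does the other, whose count is smaller. ∎

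Fix a horizon $T$, and let $\mathcal E$ be the set of arms exposed by time $T$.

**Lemma 14.** *Fix $(Y,\omega)$, a level $\ell$ and positions $n_1<\dots<n_k$. Consider the event that by time $T$ these positions of $\mathcal L_\ell$ are all filled by marked arms.*

1. *If arms are marked independently with probability $q$, the event has probability at most $q^k$.*
2. *If $Z$ is a uniform $m$-subset, the event has probability at most $(m/(K-m+1))^k$.*
3. *Under independent marking, conditionally on $(\mathcal S_T,\mathcal E)$, every set $I$ disjoint from $\mathcal E$ satisfies $\mathbb P(I\subseteq Z)\le q^{|I|}$.*

*Proof.* Let $\mathcal Z_k$ be the family of sets $Z$, of any size, for which positions $n_1,\dots,n_k$ are filled by marked arms. Let $\mathcal Z_0$ contain all sets.

For $Z\in\mathcal Z_k$, delete from $Z$ the arm $j$ at position $n_k$. This arm was covered when it was appended. By Lemma 13, the first $n_k$ entries of the list are unchanged, so $j$ can be recovered from $Z\setminus\{j\}$. Deletion is therefore an injection from $\mathcal Z_k$ into $\mathcal Z_{k-1}\setminus\mathcal Z_k$.

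Under independent marking, deletion multiplies probabilities by $(1-q)/q$. Hence

$$\frac{1-q}q\,\mathbb P(\mathcal Z_k)\le\mathbb P(\mathcal Z_{k-1})-\mathbb P(\mathcal Z_k),$$

that is, $\mathbb P(\mathcal Z_k)\le q\,\mathbb P(\mathcal Z_{k-1})$. This proves part 1.

For part 2, we may assume $k\le m$. Composing the injections shows that $\mathcal Z_k$ contains at most $\binom K{m-k}$ sets of size $m$. Now divide by $\binom Km$.

For part 3, Lemma 13 shows that the family of sets $Z$ producing a given $(\mathcal S_T,\mathcal E)$ is closed under deleting arms outside $\mathcal E$. Apply the argument for part 1 within this family, deleting the elements of $I$ one at a time. ∎

We also use an observation of Panconesi and Srinivasan (1997). Suppose that indicators $\xi_1,\dots,\xi_n$ satisfy $\mathbb E\prod_{i\in I}\xi_i\le q^{|I|}$ for all $I$. Expanding $\prod_i(1+(e^\lambda-1)\xi_i)$ for $\lambda\ge0$ bounds the moment generating function of their sum by the binomial one. Consequently, for $u\ge0$,

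$$\mathbb P\Big(\sum_i\xi_i\ge qn+u\Big)\le e^{-2u^2/n}.\tag{13}$$

### C.2 The Converse in Theorem 5

Let $T=\lceil e^{\beta K}\rceil$ and $Y=\emptyset$, and let $Z=\mathcal H_1$ be a uniform $m$-subset. Fix $0<h<\rho$. Take $\chi=1$ and $\alpha=\gamma$, with $\gamma$ small enough for (11). Write $\mathcal E_1$ and $\mathcal E_2$ for the arms first exposed by (E1) and by (E2), respectively, by time $T$.

*Arms exposed by (E1).* Let $t_1<\dots<t_k\le T$ be the rounds after $\sqrt K$ in which (E1) exposes an arm. These arms are distinct, and the $l$-th had more than $ht_l$ pulls by time $t_l$. With $\Sigma_j=t_1+\dots+t_j$, it follows that $t_j>h\Sigma_j$, so $\Sigma_j>\Sigma_{j-1}/(1-h)$. Therefore $(1-h)^{-(k-1)}\le\Sigma_k<T/h$. In every run,

$$\frac{|\mathcal E_1|}K\le f+o(1),\qquad f=\min\Big\{1,\ \beta\Big/\log\frac1{1-h}\Big\}.\tag{14}$$

*Arms exposed by (E2).* Put $q=m/(K-m+1)=o(1)$. An overflow at list length $n$ requires at least $k_n=\lfloor\gamma n\rfloor+2$ marked entries. By Lemma 14(2), it has probability at most

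$$\binom n{k_n}q^{k_n}\le(eq/\gamma)^{k_n}.$$

The expected number of arms exposed by one list is thus at most $\sum_nn(eq/\gamma)^{k_n}=O(q^2)$. Only $O(K)$ levels are reached by time $T$. Hence $\mathbb E|\mathcal E_2|=O(m^2/K)=o(m)$.

*Removing one positive arm.* Let $i^*$ be uniform in $Z$, so that the average TPR is $\mathbb P(i^*\in\mathcal S_T)$. The previous step gives $\mathbb P(i^*\in\mathcal E_2)=o(1)$.

Use primes for the run with $Z'=Z\setminus\{i^*\}$ and the same $\omega$. By Lemma 13, if $i^*\in\mathcal E_1$ then $i^*\in\mathcal E_1'$, and if $i^*\notin\mathcal E$ then $\mathcal S_T=\mathcal S_T'$. Given $(Z',\omega)$, the arm $i^*$ is uniform outside $Z'$. Thus

$$\mathbb P(i^*\in\mathcal S_T)\le\frac{\mathbb E|\mathcal E_1'\cup\mathcal S_T'|}{K-m+1}+o(1).$$

The primed instance has $m-1$ positive arms. If $|\mathcal S_T'|\ge\sqrt{mK}$, its FDP is at least $1-\sqrt{m/K}$. By FDR control, this happens with probability at most $\delta+o(1)$. Otherwise (14) gives $|\mathcal E_1'\cup\mathcal S_T'|\le(f+o(1))K$.

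The average TPR is therefore at most $\delta+(1-\delta)f+o(1)$, uniformly over algorithms. Some instance in $\mathcal I(K,m)$ does no better than the average. Letting $h\uparrow\rho$ completes the proof of the power formula.

The limiting power is strictly increasing in $\beta$ on $(0,\Gamma)$ and equals $1-\delta$ at $\beta=\frac{1-2\delta}{1-\delta}\Gamma$. The formula for $\tau$ follows. ∎

### C.3 The Converse in Theorem 7

By (4), $\Psi_q$ is concave and nondecreasing, with $0\le\Psi_q(u)\le u/q$. It is therefore $1/q$-Lipschitz. For fixed $\delta>0$, the value $\Psi_q(\delta)$ is continuous in $q$, as one sees by rescaling $(u_1,u_2)$.

It thus suffices to fix $0<q<\bar\rho$ and a small $\zeta>0$, and to bound the power by $\Psi_q(\delta)+O(\zeta)$, with a constant depending only on $q$ and $\pi$.

Put $a=(\pi-q)/(1-2q)\in(0,1)$. Place each arm in $Y$ with probability $a$ and in $Z$ with probability $q$, all independently. Each arm is then positive with probability $\pi$, so the instance lies in $\mathcal J(K,\pi)$ with probability $1-o(1)$. Take $\chi=0$, $h=1$ and $\alpha\in(q,\rho)$, with $\gamma$ small enough for (11).

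*Few arms are exposed.* By Lemma 14(1) and (13), a given list overflows at length $n$ with probability at most $e^{-2(\alpha-q)^2n}$. Hence

$$\mathbb E|\mathcal E|\le\sqrt K+\Big(1+\frac{\log T}{\log(1+\gamma)}\Big)\sum_{n\ge1}ne^{-2(\alpha-q)^2n}.$$

Choose $c>0$ so that this is at most $\zeta^3K/2$ for $T=\lceil e^{cK}\rceil$ and all large $K$. Then $|\mathcal E|\le\zeta^2K/2$ with probability at least $1-\zeta$.

*The reported set contains many nulls.* Write $\mathcal S=\mathcal S_T$ and $s=|\mathcal S|/K$. We have the identity

$$|\mathcal S\cap\mathcal H_0|=|Y\cap Z|+|\mathcal S\setminus Y|-|(\mathcal S\triangle Y)\cap Z|.$$

Apply Lemma 14(3) and (13) to the set $(\mathcal S\triangle Y)\setminus\mathcal E$. With probability $1-o(1)$,

$$|(\mathcal S\triangle Y)\cap Z|\le q|\mathcal S\triangle Y|+|\mathcal E|+K^{2/3}.$$

Also, $|Y\cap Z|\ge q|Y|-K^{2/3}$ and $|Y|\le aK+K^{2/3}$ with probability $1-o(1)$. Note that

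$$q|Y|+|\mathcal S\setminus Y|-q|\mathcal S\triangle Y|=q|\mathcal S|+(1-2q)|\mathcal S\setminus Y|.$$

Combining these facts, with probability at least $1-\zeta-o(1)$ the instance lies in $\mathcal J(K,\pi)$ and

$$\frac{|\mathcal S\cap\mathcal H_0|}K\ge v(s)-\zeta^2,\qquad v(s)=qs+(1-2q)(s-a)_+.\tag{15}$$

*From (15) to power.* We claim that for all $s\in(0,1]$,

$$\frac{s-v(s)}\pi\le\Psi_q\Big(\frac{v(s)}s\Big).\tag{16}$$

For $s\le a$, we have $v(s)/s=q$, and the left side is at most $G(q)\le\Psi_q(q)$.

For $s>a$, write $s=(1-u)a+u$ with $u\in(0,1]$. The left side equals $(1-u)G(q)+u$. The function $v(s)/s=1-q-(1-2q)a/s$ is concave on $[a,1]$, with endpoint values $q$ and $1-\pi$. It is therefore at least $(1-u)q+u(1-\pi)$. Taking $(u_1,u_2)=(1-u,u)$ in (4) proves (16).

Work on the event of (15). If $s\le\zeta$, then $\mathrm{TPP}(\mathcal S)=O(\zeta)$. If $s>\zeta$, then

$$\mathrm{FDP}(\mathcal S)\ge\frac{v(s)}s-\zeta,\qquad\mathrm{TPP}(\mathcal S)\le\frac{s-v(s)}\pi+O(\zeta).$$

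In both cases, (16) and the Lipschitz bound give $\mathrm{TPP}(\mathcal S)\le\Psi_q(\mathrm{FDP}(\mathcal S))+O(\zeta)$. By Jensen's inequality and FDR control,

$$\mathbb E\,\mathrm{TPP}(\mathcal S)\le\Psi_q(\delta)+O(\zeta)+o(1).$$

The random instance lies in $\mathcal J(K,\pi)$ with probability $1-o(1)$, so some instance of that family obeys the same bound. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 8.** Theorem 7 gives the linear upper bound and the exponential lower bound. Taking $j=K$ and $m\le K$ in (7) shows that Algorithm 1 reaches TPR at least $1-\eta>1-\delta$ within $e^{O(K)}$ pulls.

For $\pi=1/2$, we have $\bar\rho=\rho$ and $G(\rho)=1-\rho$. If $\rho<\delta$, then $\Psi\ge1-\rho>1-\delta$. If $\rho>\delta$ and $\delta<1/3$, then

$$\Psi\le\delta\max\Big\{\frac{1-\rho}\rho,\,2\Big\}<1-\delta.\qquad∎$$

**Proof of Theorem 11.** For achievability, use one common lottery with probability $\delta-M\eta$, for small $\eta$. Deal the randomly ordered arms cyclically to the agents. The agents pull in turn, and each runs the loop of Algorithm 1 with its own counters. They report the union of their discoveries.

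The events of Lemma 2 hold for all agents with probability at least $1-M\eta$, so the procedure is FDR-$\delta$. On these events, the first $\min\{Mj,K\}$ arms are settled within $M$ times the number of pulls in (7). The calculation of Appendix B.1 then gives the stated power.

For the converse, keep separate lists, pull counts and clocks for each agent in (E1) and (E2). An arm exposed for one agent is exposed for all. The proof of Lemma 12 applies to each agent's own sequence of pulls. Lemmas 13 and 14 hold with the same proofs.

There are $M$ times as many lists, so $\mathbb E|\mathcal E_2|=o(m)$ still holds. The count leading to (14) applies to each agent, so (14) holds with $M\beta$ in place of $\beta$. The rest of Appendix C.2 is unchanged. ∎
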